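\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\E}{E}

\title{A Short Proof of the Optimality of\\ Equivariant Prediction Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luedtke, Chung, and Sofrygin treat regression as a game in which an estimator is scored by its worst Bayes risk over a collection of priors. Their main theorem says that nothing is lost by requiring the estimator to respect shifts, rescalings, and permutations of the data. Their proof uses amenable groups and Day's fixed-point theorem. We give a short, self-contained proof that uses neither. We shrink and shift the data at random and average the standardized predictions. This average hardly depends on the location and scale of the data, because a large cube nearly coincides with its translates. The argument removes the assumed bound on the signal-to-noise ratio and shows that the optimum is attained. Both proofs need the class of estimators to be convex. The original statement omits this hypothesis, and we show that it is false without it.
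\end{abstract}

\section{Introduction}

\subsection{Problem Formulation}

We work in the setting of \citet{LCS}, hereafter LCS. All of our references to that paper are to its second arXiv version. Let $(X_1,Y_1),\ldots,(X_n,Y_n)$, $n\ge2$, be independent draws from a distribution $P$ on $\mathbb{R}^p\times\mathbb{R}$ that lies in a model $\mathcal{P}$. Write $\mu_P(x):=\E_P[Y\mid X=x]$ and $\sigma_P^2:=\operatorname{var}_P(Y-\mu_P(X))$. Under each $P\in\mathcal{P}$, every feature and the outcome are continuously distributed, $\E_P[Y^2]<\infty$, and $\sigma_P>0$.

An estimator $T$ receives an input $w=(\bm{x},\bm{y},x_0)$, made up of an $n\times p$ feature matrix, $n$ outcomes, and a new feature vector. It returns a prediction $T(w)\in\mathbb{R}$. Let $W=(\bm{X},\bm{Y},X_0)$ consist of the sample and an independent feature vector drawn under $P$. The risk of $T$ and its Bayes risk under a prior $\Pi$ on $\mathcal{P}$ are
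\[
R(T,P):=\E_P\left[\frac{\{T(W)-\mu_P(X_0)\}^2}{\sigma_P^2}\right],
\qquad
r(T,\Pi):=\int R(T,P)\,d\Pi(P).
\]
As in LCS, the risks of the estimators under consideration are taken to be measurable in $P$.

Fix a nonempty class $\mathcal{T}$ of estimators and a nonempty collection $\Gamma$ of priors. The $\Gamma$-maximal risk is
\[
\rho(T):=\sup_{\Pi\in\Gamma}r(T,\Pi)\in[0,\infty],
\]
and its minimizers over $\mathcal{T}$ are called $\Gamma$-minimax. Theorem~1 of LCS asserts that the infimum of $\rho$ does not change when $\mathcal{T}$ is replaced by its equivariant members. It is the justification for the network architecture in that paper, and it is the result that we reprove.

\subsection{Overview of Our Strategy and Our Contributions}

Describe an input by its standardized version $u$, its column means $m$, and the negative logarithms $t$ of its column standard deviations. Multiplying the columns by $e^{-c}$ and then adding $a$ has the effect
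\[
(u,m,t)\longmapsto(u,\ a+e^{-c}\odot m,\ c+t).
\]
Draw $(a,c)$ uniformly from the cube $[0,k]^{2p+2}$. Since $c\ge0$, the original $m$ and $t$ displace this random point by an amount that is bounded in $k$. Their influence on an average over the cube is therefore $O(1/k)$. A limit of such averages depends on $u$ alone, and a finite average then takes care of the permutations.

Our contributions are as follows.
\begin{itemize}[itemsep=0em,leftmargin=*]
\item In Section~\ref{sec:opt}, we state the theorem without the signal-to-noise condition of LCS and with the added conclusion that an equivariant $\Gamma$-minimax estimator exists.
\item In Section~\ref{sec:convex}, we show that the convexity hypothesis, which LCS use in their proof but do not list, cannot be dropped. We also say what remains true without it.
\item In Section~\ref{sec:proofs}, we prove the theorem. Beyond elementary integration, we use only the Arzel\`a--Ascoli theorem and Fatou's lemma.
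\end{itemize}
Section~\ref{sec:ext} records two extensions.

\subsection{Related Works}

The theorem descends from that of \citet{HS}; see \citet{Kiefer} for an early general version and \citet{EG} for the history. Such results have two traditional proofs.

One applies a fixed-point theorem to the set of procedures whose risk is at most a given value. LCS take this route, following \citet{LeCam} and using the theorem of \citet{Day}. We keep three of their ingredients: this sublevel set, their standardized representation of an estimator, and their use of Arzel\`a--Ascoli.

The other averages a procedure against an asymptotically invariant sequence of distributions on the group \citep[Section~8.5]{LR}. Such a sequence exists exactly when the group is amenable \citep{BM}. The closest general result that we know is Theorem~6 of \citet{Orbanz}, which obtains invariant minimizers of convex functions as limits of averages over the almost invariant sets of \citet{Folner}. To apply it here, one would still have to establish amenability, joint continuity of the action on a function space, and lower semicontinuity of the risk.

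Our proof belongs to this second tradition. Our cubes are F{\o}lner sets for the location-scale group, and we claim no novelty for the averaging principle, for the existence of such sets, or for the use of Fatou's lemma to pass risks to a limit. Our point is that, in the coordinates above, one inequality about translating a Euclidean cube replaces the general theory and handles all shifts and rescalings at once.

\subsection{Notation}

Put $q:=p+1$. We write $\odot$ for the entrywise product, and exponentials and logarithms of vectors are also entrywise. Given $w$, let $m,s\in\mathbb{R}^q$ hold the means and standard deviations (with divisor $n$) of the columns of $[\bm{x}\,|\,\bm{y}]$. Their last entries are denoted by $\bar{\bm{y}}$ and $s(\bm{y})$. Let $\mathcal{D}_0$ be the set of inputs for which all entries of $s$ are positive. It has probability one under each $P\in\mathcal{P}$.

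For $w\in\mathcal{D}_0$, let $u$ be the result of standardizing $\bm{x}$, $\bm{y}$, and $x_0$ by these means and standard deviations. The possible values of $u$ form a closed subset $\mathcal{U}$ of a Euclidean space. We identify $\mathcal{D}_0$ with
\[
\mathcal{Z}:=\mathcal{U}\times\mathbb{R}^q\times(0,\infty)^q
\]
through the bijection $w\mapsto(u,m,s)$.

We consider maps $g$ that replace observation $i$ by $(\phi(x_{\pi(i)}),\psi(y_{\pi(i)}))$ and $x_0$ by $\phi(x_0)$. A \emph{transformation} is such a map of one of two kinds.
\begin{itemize}[itemsep=0em,leftmargin=*]
\item In a \emph{permutation}, $\pi$ permutes $\{1,\ldots,n\}$, $\phi$ permutes the $p$ coordinates, and $\psi$ is the identity.
\item In a \emph{change of units}, $\pi$ is the identity, $\phi(x)=a+b\odot x$ with $a\in\mathbb{R}^p$ and $b\in(0,\infty)^p$, and $\psi(y)=\tilde a+\tilde by$ with $\tilde a\in\mathbb{R}$ and $\tilde b>0$.
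\end{itemize}
In either case, $gP$ denotes the law of $(\phi(X),\psi(Y))$ under $P$.

\section{Characterization of Optimal Procedures}

\subsection{Optimality of Equivariant Estimators}\label{sec:opt}

The conditions below, and their labels, are those of LCS. The first three concern the priors. Each requires, for the indicated transformations $g$, that $P\mapsto gP$ map $\mathcal{P}$ measurably into itself and carry every $\Pi\in\Gamma$ to a prior $g\Pi\in\Gamma$.
\begin{enumerate}[label=P\arabic*.,itemsep=0em]
\item This holds for permutations.
\item This holds for changes of units of the features.
\item This holds for changes of units of the outcome.
\end{enumerate}
By composition, it then holds for every transformation. LCS impose one more condition, which we will not need.
\begin{enumerate}[label=P\arabic*.,start=4]
\item $\sup_{P\in\mathcal{P}}\operatorname{var}_P(\mu_P(X))/\sigma_P^2<\infty$.
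\end{enumerate}

The conditions on $\mathcal{T}$ concern the standardized predictions $S_T:\mathcal{Z}\to\mathbb{R}$ defined by
\[
T(w)=\bar{\bm{y}}+s(\bm{y})S_T(w),\qquad w\in\mathcal{D}_0.
\]
Let $\mathcal{S}:=\{S_T:T\in\mathcal{T}\}$.
\begin{enumerate}[label=T\arabic*.,itemsep=0em]
\item $\sup_{S\in\mathcal{S}}|S(z)|<\infty$ at each $z\in\mathcal{Z}$.
\item Each compact $\mathcal{K}\subset\mathcal{Z}$ admits $\alpha\in(0,1)$ and $H<\infty$ such that $|S(z)-S(z')|\le H\|z-z'\|_2^\alpha$ for all $S\in\mathcal{S}$ and $z,z'\in\mathcal{K}$.
\item If a sequence in $\mathcal{S}$ converges uniformly on compact sets, then its limit is in $\mathcal{S}$.
\item $S\circ g\in\mathcal{S}$ for every $S\in\mathcal{S}$ and every permutation $g$.
\item $S\circ g\in\mathcal{S}$ for every $S\in\mathcal{S}$ and every change of units $g$.
\item $\mathcal{S}$ is convex.
\end{enumerate}

Call $T$ \emph{equivariant} if $T(gw)=\psi(T(w))$ for all $w\in\mathcal{D}_0$ and all transformations $g$. Let $\mathcal{T}_e$ be the set of equivariant members of $\mathcal{T}$.

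\begin{theorem}\label{thm:main}
Suppose that P1--P3 and T1--T6 hold. For each $T\in\mathcal{T}$, there is a $T_e\in\mathcal{T}_e$ with $\rho(T_e)\le\rho(T)$. Hence
\begin{equation}\label{eq:main}
\inf_{T\in\mathcal{T}}\sup_{\Pi\in\Gamma}r(T,\Pi)=\inf_{T\in\mathcal{T}_e}\sup_{\Pi\in\Gamma}r(T,\Pi).
\end{equation}
Moreover, both infima are attained.
\end{theorem}

\subsection{The Role of Convexity}\label{sec:convex}

LCS state \eqref{eq:main} under P1--P4 and T1--T5, and they introduce T6 only for a later result. However, their proof (Section~7.2.2 of that paper) infers from the convexity of the risk that its sublevel sets in $\mathcal{S}$ are convex. That step uses T6. The next result shows that the omission cannot be repaired by a different proof.

\begin{proposition}\label{prop:counter}
For every $n\ge2$ and $p\ge1$, there are $\mathcal{P}$, $\Gamma$, and $\mathcal{T}$ satisfying P1--P4 and T1--T5 for which the left side of \eqref{eq:main} is $1$ and the right side is $4-3/n$.
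\end{proposition}

Without convexity, an equivariant estimator that does at least as well as $T$ still exists, but it may lie outside $\mathcal{T}$.

\begin{corollary}\label{cor:hull}
Suppose that P1--P3 and T1--T5 hold, and let $\overline{\mathcal{S}}$ be the closed convex hull of $\mathcal{S}$ under uniform convergence on compact sets. For each $T\in\mathcal{T}$, there is an equivariant estimator $T_e$ with $S_{T_e}\in\overline{\mathcal{S}}$ and $\rho(T_e)\le\rho(T)$.
\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{A Preliminary Lemma}

Because $\mathcal{D}_0$ has probability one, we may regard $R$, $r$, and $\rho$ as functions of $S=S_T$. A transformation sends $\bar{\bm{y}}$ to $\psi(\bar{\bm{y}})$ and multiplies $s(\bm{y})$ by the slope $\tilde b$ of $\psi$. Therefore
\begin{equation}\label{eq:transform}
T(gw)=\psi\big(\bar{\bm{y}}+s(\bm{y})S_T(gw)\big).
\end{equation}
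In particular, $T$ is equivariant if and only if $S_T\circ g=S_T$ for all transformations $g$.

\begin{lemma}\label{lem:L}
Assume the conditions of Theorem~\ref{thm:main}. For $\lambda\in[0,\infty]$, the set $\mathcal{L}_\lambda:=\{S\in\mathcal{S}:\rho(S)\le\lambda\}$ has the following properties.
\begin{enumerate}[(a),itemsep=0em]
\item It is convex.
\item It is closed under $S\mapsto S\circ g$ for every transformation $g$.
\item Every sequence in $\mathcal{L}_\lambda$ has a subsequence that converges pointwise to a member of $\mathcal{L}_\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This follows from T6 and the convexity of the square.

(b) If $W$ is drawn under $P$, then $gW$ is distributed as an input drawn under $gP$. Also $\sigma_{gP}=\tilde b\sigma_P$, and $\mu_{gP}(\phi(X_0))=\psi(\mu_P(X_0))$ almost surely. By \eqref{eq:transform},
\[
R(S,gP)=\E_P\left[\frac{\big\{\psi\big(\bar{\bm{Y}}+s(\bm{Y})S(gW)\big)-\psi\big(\mu_P(X_0)\big)\big\}^2}{\tilde b^2\sigma_P^2}\right]=R(S\circ g,P).
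\]
For $S\in\mathcal{L}_\lambda$ and $\Pi\in\Gamma$, P1--P3 now give $r(S\circ g,\Pi)=r(S,g\Pi)\le\lambda$. By T4 and T5, $S\circ g\in\mathcal{S}$.

(c) The Arzel\`a--Ascoli theorem states that a pointwise bounded, equicontinuous sequence of real functions on a separable metric space has a subsequence that converges uniformly on compact sets. It applies by T1 and T2, as $\mathcal{Z}$ is locally compact. The limit $S$ of the subsequence $(S_j)$ is in $\mathcal{S}$ by T3. Fatou's lemma gives $r(S,\Pi)\le\liminf_j r(S_j,\Pi)\le\lambda$ for each $\Pi\in\Gamma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use one inequality. If $V$ is uniform on $[0,k]^q$ and $f:\mathbb{R}^q\to[-M,M]$ is measurable, then
\begin{equation}\label{eq:cube}
\big|\E f(V+v)-\E f(V)\big|\le 2M\|v\|_1/k\qquad\text{for all }v\in\mathbb{R}^q.
\end{equation}
Indeed, the cube and its translate each have at most a fraction $\sum_j|v_j|/k$ of their volume outside the other.

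\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $T\in\mathcal{T}$, and put $S:=S_T$ and $\mathcal{L}:=\mathcal{L}_{\rho(T)}$. We use the coordinate $t:=-\log s$ in place of $s$. For $a,c\in\mathbb{R}^q$, the change of units that multiplies the $q$ variables by $e^{-c}$ and then adds $a$ is
\[
g_{a,c}(u,m,t)=(u,\ a+e^{-c}\odot m,\ c+t).
\]
Since $S(u,a,c)=(S\circ g_{a,c})(u,0,0)$, T5 and T1 show that $M(u):=\sup_{a,c}|S(u,a,c)|$ is finite.

\medskip\noindent\emph{Averaging.} For $k\in\mathbb{N}$, let $A$ and $C$ be independent and uniform on $[0,k]^q$, and define
\[
S_k(u,m,t):=\E\,S(u,\ A+e^{-C}\odot m,\ C+t).
\]
Cut $[0,k]^{2q}$ into $N^{2q}$ equal cubes and average $S\circ g_{a,c}$ over their centers $(a,c)$. These Riemann sums lie in $\mathcal{L}$ by Lemma~\ref{lem:L}(a) and (b). Because $S$ is continuous, they converge pointwise to $S_k$ as $N\to\infty$. Hence $S_k\in\mathcal{L}$ by Lemma~\ref{lem:L}(c).

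\medskip\noindent\emph{Removing location and scale.} Apply \eqref{eq:cube} to $A$, conditionally on $C$, to delete the term $e^{-C}\odot m$. Its $\ell_1$ norm is at most $\|m\|_1$ because $C\ge0$. Then apply \eqref{eq:cube} to $C$, conditionally on $A$, to delete $t$. This gives
\begin{equation}\label{eq:forget}
\big|S_k(u,m,t)-S_k(u,0,0)\big|\le\frac{2M(u)\,(\|m\|_1+\|t\|_1)}{k}.
\end{equation}
By Lemma~\ref{lem:L}(c), a subsequence of $(S_k)$ converges pointwise to some $S_\infty\in\mathcal{L}$. By \eqref{eq:forget}, $S_\infty$ depends only on $u$.

\medskip\noindent\emph{Permutations.} Let $S_e\in\mathcal{L}$ be the average of $S_\infty\circ g$ over the $n!\,p!$ permutations $g$. Composing $S_e$ with a permutation only reorders the terms of this average, so $S_e$ is invariant under permutations. Permuting commutes with standardizing, so $S_e$ still depends only on $u$, and it is therefore invariant under changes of units. Any $T_e\in\mathcal{T}$ with $S_{T_e}=S_e$ is thus equivariant and satisfies $\rho(T_e)\le\rho(T)$. As $\mathcal{T}_e\subseteq\mathcal{T}$, this proves \eqref{eq:main}.

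\medskip\noindent\emph{Attainment.} By Lemma~\ref{lem:L}(c), a minimizing sequence for $\rho$ has a subsequence that converges pointwise in $\mathcal{S}$, and the limit lies in $\mathcal{L}_\lambda$ for every $\lambda>\inf_{\mathcal{S}}\rho$. So the limit is a minimizer, and the construction above turns it into an equivariant minimizer.
\end{proof}

For comparison, the proof in LCS rests on their Lemmas~1--9, an appendix on amenability, and Day's theorem. The table shows what has become of each part.
\begin{center}
\small
\begin{tabular}{ll}
\toprule
Ingredient in LCS & Here\\
\midrule
Action of a semidirect product (Lemma 1) & not needed\\
Amenability and Day's theorem (Lemma 2, Appendix A) & $S_k$ and \eqref{eq:forget}\\
Metrizability, continuity of the action (Lemmas 3, 5) & not needed\\
Semicontinuity by moment bounds and P4 (Lemma 9) & Fatou's lemma\\
Compactness, change of variables (Lemmas 4, 6--8) & \eqref{eq:transform} and Lemma~\ref{lem:L}\\
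\bottomrule
\end{tabular}
\end{center}

\subsection{Proofs of Proposition~\ref{prop:counter} and Corollary~\ref{cor:hull}}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $\mathcal{P}$ consist of the laws under which the $p$ features and the outcome are independent nondegenerate normal variables. Let $\Gamma$ consist of the point masses on $\mathcal{P}$. Then P1--P3 hold, and P4 holds because each $\mu_P$ is constant. Take $\mathcal{T}=\{T_0,T_1,\ldots,T_n\}$, where
\[
T_0(w):=\bar{\bm{y}}+2s(\bm{y}),\qquad T_i(w):=y_i\quad(1\le i\le n).
\]
The class $\mathcal{S}$ consists of the constant $2$ and the $n$ coordinates of $u$ that hold the standardized outcomes. As a finite set of Lipschitz functions, it satisfies T1--T3. Permutations rearrange its members and changes of units fix them, so T4 and T5 hold too.

For $i\ge1$, the estimator $T_i$ depends on the order of the observations. Hence $\mathcal{T}_e=\{T_0\}$. For every $P\in\mathcal{P}$ we have $R(T_i,P)=1$ when $i\ge1$, whereas the independence of $\bar{\bm{Y}}$ and $s(\bm{Y})$ gives
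\[
R(T_0,P)=\frac1n+4\,\frac{n-1}{n}=4-\frac3n>1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hull}]
The bounds in T1 and T2 pass to convex combinations and to limits, with the same constants. So do T4 and T5, because $S\mapsto S\circ g$ is linear and preserves uniform convergence on compact sets. By construction, $\overline{\mathcal{S}}$ satisfies T3 and T6. Now apply Theorem~\ref{thm:main} to the class of estimators that equal $\bar{\bm{y}}+s(\bm{y})S(w)$ on $\mathcal{D}_0$ for some $S\in\overline{\mathcal{S}}$.
\end{proof}

\section{Extensions and Discussion}\label{sec:ext}

The squared error was used only through its convexity, continuity, and nonnegativity. Theorem~\ref{thm:main} therefore holds, with the same proof, for the risk
\[
\E_P\left[\ell\left(\frac{T(W)-\mu_P(X_0)}{\sigma_P}\right)\right]
\]
whenever $\ell:\mathbb{R}\to[0,\infty)$ is convex. This includes the absolute error and Huber's loss.

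Similarly, T1--T3 were used only to ensure that $\mathcal{S}$ is a pointwise bounded set of continuous functions in which every sequence has a subsequence converging pointwise to a member. The H\"older condition T2 can thus be weakened to equicontinuity.

Convexity has a practical consequence. LCS point out that their neural network classes are generally not convex. For a nonconvex class satisfying T1--T5, Proposition~\ref{prop:counter} shows that the best equivariant member can be strictly worse than the best member. Corollary~\ref{cor:hull} shows that the restriction to equivariant estimators is harmless once ensembles of members, and limits of such ensembles, are allowed.

\end{document}
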